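# ITERATION BOUNDS FOR THE PRIMAL-DUAL ALGORITHM UNDER ARBITRARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig, Ford and Fulkerson proved that their primal-dual algorithm is finite. We count its iterations, from a given dual feasible point, when the weights of the artificial variables may be changed at every iteration.

Let the program have $m$ rows and $n$ columns, and allow artificial variables of both signs. Suitable weights, computed from auxiliary linear programs, end the algorithm in $O(m^2\chi\log(3m\chi))$ iterations. Here $\chi$ is a condition number of the matrix, at most $m$ in the totally unimodular case. The factor $\chi$ is necessary.

No choice of weights makes the algorithm polynomial in general. For $m\ge2$ and $n\ge7m$, some programs need $\frac18(n/m)^{\lfloor m/2\rfloor}$ iterations under every choice. For fixed $m$, this is also the order of the worst case of the original algorithm.

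## 1. INTRODUCTION

Dantzig, Ford and Fulkerson [5] carried the Hungarian method over to general linear programs. Their algorithm keeps a dual feasible point. It minimizes a sum of artificial variables over the columns that are tight at this point, and then moves the point along the optimal multipliers. Their main theorem [5, Theorem 3] says that the process is finite, degeneracy being removed by perturbation.

Zadeh [20] showed that the process can take exponentially many steps, even on networks. For networks there are polynomial remedies, such as the scaling method of Edmonds and Karp [7] and the cut cancelling methods of Ervolina and McCormick [9]. For general programs, De Loera, Hemmecke and Lee [6] studied a related steepest-descent method. Ekbatani, Natura and Végh [8] bounded its steps by $O(n^2m\kappa\log(\kappa+n))$, where $\kappa$ is the circuit imbalance.

The artificial variables need not be given equal weights, and the weights need not stay the same from one iteration to the next. This freedom is the counterpart of the pivot rule in the simplex method. For walks along edges, Kalai and Kleitman [12] proved that quasi-polynomial paths exist. For walks along circuits, Natura [15] proved that $O(m^2\log m)$ steps suffice. Our purpose is to settle the corresponding question for the primal-dual algorithm: how few iterations can the best weights achieve?

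Theorem 3 replaces finiteness by explicit bounds, for real data and with no assumption on degeneracy. One rule, which sees the costs only through the set of tight columns, needs $O(mn^2\chi\log(3m\chi))$ iterations. A second rule needs $O(m^2\chi\log(3m\chi))$, however many columns there are. For totally unimodular matrices the latter bound is $O(m^3\log m)$.

Theorem 4 gives lower bounds that hold for every rule, even one that knows the optimal solution. The linear dependence on $\chi$ cannot be reduced. Exponentially many iterations can be needed when all data are one-digit integers. For fixed $m$, the order $n^{\lfloor m/2\rfloor}$ persists even if the rows are first transformed, or the norm of the error is chosen, with full knowledge of the matrix. The earlier lower bounds known to us concern fixed weights or, as in Black's theorem on steepest edges [3], a norm fixed in advance.

Several ideas are borrowed. The first rule is the steepest descent of [6] in a rescaled norm, and its analysis follows Goldberg and Tarjan [10] and [8]; the new point is that its steps are primal-dual iterations. Lemma 1 is a proximity argument of the kind introduced by Tardos [17]. The polytope in Section 6 is modelled on the deformed products of Amenta and Ziegler [1] and on the sawtooth expansion of the parabola used by Yarotsky [19]. Stretching a polytope to mislead a steepest rule goes back to Goldfarb and Sit [11] and is central to [3].

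These results count iterations and do not give a faster way to solve linear programs, since each of our rules solves an auxiliary program involving all the columns. Strongly polynomial algorithms of a different kind are now known; see Li, Tang and Fang [13], who improve a 2026 algorithm of OpenAI.

## 2. THE PRIMAL AND DUAL PROBLEMS

Let $A$ be a real $m\times n$ matrix with nonzero columns $a_1,\dots,a_n$. The primal and dual problems are

$$\min\{c\cdot x:\ Ax=b,\ x\ge0\},\tag{1}$$

$$\max\{b\cdot\pi:\ \pi\in D\},\qquad D=\{\pi:\ a_j\cdot\pi\le c_j\ \text{for all } j\}.\tag{2}$$

We suppose that a point of $D$ is given. If none is known, one adds a bounding row as in [5], and our upper bounds then refer to the enlarged program.

For $\pi\in D$, let $J=J(\pi)$ be the set of *tight* indices, those with $a_j\cdot\pi=c_j$. Call $\sigma$ a *feasible direction* at $\pi$ if $a_j\cdot\sigma\le0$ for all $j\in J$. By duality,

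$$\lambda(\pi):=\min_{x\ge0}\|b-A_Jx\|_\infty=\max\{b\cdot\sigma:\ \sigma\text{ feasible at }\pi,\ \|\sigma\|_1\le1\}.\tag{3}$$

By Carathéodory's theorem, the minimum is attained by an $x$ with at most $m$ positive entries. If $\lambda(\pi)=0$, then $x$ and $\pi$ are optimal.

A vector $\tau\ne0$ is *elementary* if it is orthogonal to $m-1$ linearly independent columns of $[A\ I]$. We use the following theorem of Rockafellar [16]. Every $\sigma\neq0$ is a finite sum of elementary vectors $\tau$, called its *parts*, such that for each column $a$ of $[A\ I]$ the number $a\cdot\tau$ is zero or has the sign of $a\cdot\sigma$.

It follows that $\|\sigma\|_1$ and each $|a_j\cdot\sigma|$ are additive over the parts, and that the parts of a feasible direction are feasible. If $\pi$ and $\pi+\sigma$ lie in $D$, so does the point obtained from $\pi+\sigma$ by omitting a part. A positive maximum in (3) is attained at an elementary vector.

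Multiplying $a_j$ and $c_j$ by a positive number changes neither $D$ nor the algorithm. In Sections 2 to 4 we therefore take $\|a_j\|_\infty=1$. With this scaling, define $\chi\ge1$ as the least number such that

$$a\cdot\tau\ne0\quad\Longrightarrow\quad|a\cdot\tau|\ge\|\tau\|_1/\chi\tag{4}$$

for all elementary $\tau$ and all columns $a$ of $[A\ I]$. This is a variant of the parameter $1/\delta$ of Brunsch and Röglin [4]. If the unscaled matrix is integral, with subdeterminants at most $\Delta$ in absolute value, Cramer's rule gives $\chi\le m\Delta^2$.

## 3. THE WEIGHTED RESTRICTED PRIMAL

Choose weights $\omega_i^+,\omega_i^-\in[0,\infty]$, where an infinite weight means that the corresponding variable is absent. The restricted primal at $\pi$ is

$$\min\Big\{\sum_i(\omega_i^+\varepsilon_i^++\omega_i^-\varepsilon_i^-):\ A_Jx+\varepsilon^+-\varepsilon^-=b,\quad x,\varepsilon^+,\varepsilon^-\ge0\Big\}.\tag{5}$$

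The weights are to be chosen so that (5) is feasible. Its optimal multipliers $\sigma$ maximize $b\cdot\sigma$ over the feasible directions with $-\omega^-\le\sigma\le\omega^+$.

An *iteration* replaces $\pi$ by $\pi+\theta\sigma$, where $\theta$ is the largest number that keeps the point in $D$. The algorithm stops if $\lambda(\pi)=0$. It also stops if $b\cdot\sigma>0$ and $\theta$ is unbounded, in which case (1) is infeasible. The algorithm of [5] is the case $\omega_i^+=1$, $\omega_i^-=\infty$, with the rows signed so that $b\ge0$.

**Theorem 1.** *Write $r=b-A_Jx$.*

*(i) If $x$ and $\sigma$ are optimal for (5) and its dual, then*

$$x_j\,(a_j\cdot\sigma)=0\ \text{ for all }j,\qquad r_i\sigma_i\ge0\ \text{ for all }i.\tag{6}$$

*(ii) Conversely, let $x\ge0$ and a feasible direction $\sigma$ satisfy (6), with $r_i\sigma_i>0$ whenever $\sigma_i\ne0$. Then, for the weights $\omega_i^\pm=\max(\pm\sigma_i,0)$, the only optimal multiplier vector is $\sigma$.*

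*Proof.* Part (i) is complementary slackness. For instance, $r_i>0$ implies $\varepsilon_i^+>0$, and hence $\sigma_i=\omega_i^+\ge0$.

For (ii), any competing multiplier vector $\tau$ has $\tau_i$ between $0$ and $\sigma_i$. Therefore

$$b\cdot\tau=r\cdot\tau+\sum_jx_j\,a_j\cdot\tau\le r\cdot\tau\le r\cdot\sigma=b\cdot\sigma,$$

with equality only if $\tau=\sigma$. ∎

For comparison with the examples, we record what the upper bound theorem gives for the original algorithm.

**Theorem 2.** *Let $n\ge m$. The algorithm of [5], with degeneracy removed by perturbing $b$, makes at most $2^{m+1}\binom{n+1}{\lfloor m/2\rfloor}$ iterations.*

*Proof.* The proof of [5, Theorem 3] shows that the value of (5) falls strictly at every iteration. This value depends only on $J(\pi)$. Hence the iterates lie in the relative interiors of distinct faces of $D$.

Factor out the lineality space of $D$ and, if the result is unbounded, truncate it by one hyperplane beyond all its vertices. This gives a polytope of dimension $d\le m$, with at most $n+1$ facets and at least as many faces as $D$. By McMullen's theorem [14], it has no more faces than the polar of the cyclic polytope with the same parameters. That polar has at most $2\binom{n+1}{\lfloor d/2\rfloor}$ vertices, each lying on $2^d$ faces. ∎

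## 4. THE ALGORITHM

We give two rules. At a point $\pi$ with $\lambda=\lambda(\pi)>0$, each computes a direction $\sigma$ and sets $\omega_i^\pm=\max(\pm\sigma_i,0)$. It must then be proved that (5) returns this direction.

**Rule A.** Put $\gamma=1/(2n)$ and

$$\nu(\sigma)=\|\sigma\|_1+\gamma\sum_j|a_j\cdot\sigma|.$$

Take an elementary $\sigma$ that maximizes $b\cdot\sigma$ over the feasible directions with $\nu(\sigma)\le1$. One exists because $\nu$ is additive over parts.

**Rule B**, with parameter $0<\eta\le\frac12$. Put

$$\Phi(\sigma)=b\cdot\sigma-(1-\eta)\lambda\|\sigma\|_1,$$

and take a $\sigma$ that maximizes $\Phi$ subject to $\pi+\sigma\in D$. If $\Phi$ is unbounded there, some $\sigma$ has $A^{\mathsf T}\sigma\le0$ and $\Phi(\sigma)>0$. One of its parts has the same two properties, and we take that part.

Both rules drive $\lambda$ down geometrically. The next lemma limits the range over which this can go on.

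**Lemma 1.** *Let $\pi^0,\pi^1,\dots$ be points of $D$ whose values $\lambda_k=\lambda(\pi^k)$ satisfy $0<\lambda_l\le2\lambda_k$ for $k\le l$. Then the $\lambda_k$ lie in the union of at most $m$ intervals, each with endpoints in the ratio $5m^2\chi^2$.*

*Proof.* Let $x^k$ attain the minimum in (3) at $\pi^k$, with at most $m$ positive entries. For every $\tau$,

$$b\cdot\tau\le\lambda_k\|\tau\|_1+\sum_jx_j^k\,a_j\cdot\tau.\tag{7}$$

We first show that

$$x_j^k>3\chi\lambda_k\quad\Longrightarrow\quad j\in J(\pi^l)\ \text{ for all }l\ge k.\tag{8}$$

Suppose that $j$ is tight at $\pi^k$ but not at $\pi^l$. Then some part $\tau$ of $\pi^l-\pi^k$ has $a_j\cdot\tau<0$. The direction $\tau$ is feasible at $\pi^k$, and $-\tau$ is feasible at $\pi^l$. By (3) and (7),

$$-2\lambda_k\|\tau\|_1\le b\cdot\tau\le\lambda_k\|\tau\|_1-x_j^k|a_j\cdot\tau|.$$

Now (4) gives $x_j^k\le3\chi\lambda_k$, which proves (8).

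Let $L_l$ be the span of the columns $a_j$ such that $x_j^k>4m\chi^2\lambda_k$ for some $k\le l$. Let $\rho_l$ be the distance from $b$ to $L_l$ in the maximum norm. Deleting from $x^l$ the entries that are at most $4m\chi^2\lambda_l$ gives

$$\rho_l\le\lambda_l+4m^2\chi^2\lambda_l\le5m^2\chi^2\lambda_l.$$

Next let $\tau$ be an elementary vector attaining the maximum in (3) at $\pi^l$, and let $k\le l$. In (7), the entries $x_j^k\le3\chi\lambda_k$ contribute at most $3m\chi\lambda_k\|\tau\|_1$ in all. By (8), the other entries have $a_j\cdot\tau\le0$. Since $b\cdot\tau>0$, each of these other entries satisfies

$$x_j^k|a_j\cdot\tau|\le(1+3m\chi)\lambda_k\|\tau\|_1.$$

By (4), either $a_j\cdot\tau=0$ or $x_j^k\le4m\chi^2\lambda_k$. Thus $\tau$ is orthogonal to $L_l$, and so $\lambda_l=b\cdot\tau\le\rho_l$.

We have shown that $\rho_l/(5m^2\chi^2)\le\lambda_l\le\rho_l$. The subspaces $L_l$ increase with $l$, and they are proper because $\rho_l>0$. Hence $\rho_l$ takes at most $m$ values. ∎

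**Theorem 3.** *For any real data and any starting point in $D$, the algorithm ends either with optimal solutions of (1) and (2) or with a proof that (1) is infeasible. The number of iterations is at most*

*(A) $\ 7mn^2\chi\ln(3m\chi)$ under Rule A;*

*(B) $\ 3m(m+2)\chi\ln(3m\chi)$ under Rule B with $\eta=1/((m+2)\chi)$.*

*Any upper bound for $\chi$ may be used in its place.*

*Proof of (A).* Let $\mu$ be the maximum in Rule A. Since $\|\sigma\|_1\le\nu(\sigma)\le\frac32\|\sigma\|_1$, we have $\frac23\lambda\le\mu\le\lambda$. Duality gives vectors $z$ and $\xi$ with

$$b=z+A\xi,\qquad|z_i|\le\mu,\qquad\xi_j\ge-\gamma\mu,\qquad\xi_j>\gamma\mu\ \text{ only if }j\text{ is tight}.\tag{9}$$

Every feasible direction $\tau$ then satisfies

$$z_i\tau_i\le\mu|\tau_i|,\qquad\xi_j\,a_j\cdot\tau\le\gamma\mu|a_j\cdot\tau|.\tag{10}$$

These inequalities add up to $b\cdot\tau\le\mu\,\nu(\tau)$, so all of them are equalities for $\tau=\sigma$.

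Put $x_j=\xi_j$ if $\xi_j>\gamma\mu$, and $x_j=0$ otherwise. If $x_j>0$, then $j$ is tight and $a_j\cdot\sigma=0$. The residual $r=b-Ax$ differs from $z$ by at most $n\gamma\mu=\mu/2$ in each coordinate. Hence $r_i\sigma_i\ge\frac12\mu|\sigma_i|$, and by Theorem 1(ii) the algorithm moves along $\sigma$.

The columns with $\xi_j>\gamma\mu$ stay tight. Thus (9) still holds at the new point, and $\mu$ never increases.

Now fix $z$ and $\xi$ from iteration $k$. Call this or a later iteration *conforming* if its direction satisfies $\xi_j\,a_j\cdot\sigma>0$ whenever $a_j\cdot\sigma\ne0$. A conforming iteration keeps every tight column with $\xi_j>0$ tight, and it makes one more such column tight. So there cannot be $n+1$ conforming iterations in succession.

Suppose iterations $k,\dots,k+n$ all take place, and let $l$ be the first of them that does not conform. The inequalities (10), with $\mu=\mu_k$, still hold at iteration $l$. Moreover, some $j$ has $a_j\cdot\sigma\ne0$ and $\xi_j\,a_j\cdot\sigma\le0$. Using (4) and $\|\sigma\|_1\ge\frac23$, we get

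$$\mu_{k+n}\le\mu_l=b\cdot\sigma\le\mu_k\big(1-\gamma|a_j\cdot\sigma|\big)\le\mu_k\Big(1-\frac1{3n\chi}\Big).$$

Since $\mu$ never increases and $\frac23\lambda\le\mu\le\lambda$, Lemma 1 applies. The $\mu_k$ therefore lie in $m$ intervals of ratio at most $(3m\chi)^2$. Each interval accounts for at most $n(6n\chi\ln(3m\chi)+1)$ iterations, which gives (A).

*Proof of (B).* By (3), the supremum of $\Phi$ is positive. Every part $\tau$ of the chosen $\sigma$ has $\Phi(\tau)\ge0$. In the bounded case, omitting a part with $\Phi(\tau)<0$ would improve $\sigma$. In the unbounded case, $\sigma$ is its own only part.

Let $x$ attain the minimum in (3) with at most $m$ positive entries, and let $r=b-A_Jx$. For each part $\tau$,

$$\sum_jx_j|a_j\cdot\tau|+\sum_i\big(\lambda|\tau_i|-r_i\tau_i\big)=\lambda\|\tau\|_1-b\cdot\tau\le\eta\lambda\|\tau\|_1.$$

All terms on the left are nonnegative. Applying (4) to a suitable part, we obtain

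$$x_j\le\eta\chi\lambda\ \text{ if }a_j\cdot\sigma\ne0,\qquad r_i\operatorname{sign}\sigma_i\ge(1-\eta\chi)\lambda\ \text{ if }\sigma_i\ne0.$$

Set to zero every $x_j$ with $a_j\cdot\sigma\ne0$. This changes each $r_i$ by at most $m\eta\chi\lambda$. Since $(m+1)\eta\chi<1$, the new residual has $r_i\sigma_i>0$ whenever $\sigma_i\ne0$. By Theorem 1(ii), the restricted primal returns $\sigma$.

In the unbounded case the algorithm now stops. Otherwise $\theta=1$, because $\Phi$ is positively homogeneous and its maximum is positive. If $\tau$ is a feasible direction at $\pi+\sigma$, then for small $s>0$

$$\Phi(\sigma)\ge\Phi(\sigma+s\tau)\ge\Phi(\sigma)+s\,\Phi(\tau).$$

Thus $\Phi(\tau)\le0$, which means that $\lambda(\pi+\sigma)\le(1-\eta)\lambda$. By Lemma 1, the number of iterations is at most

$$m\big(1+\eta^{-1}\ln(5m^2\chi^2)\big)\le3m\,\eta^{-1}\ln(3m\chi).\tag{11}$$

This gives (B). ∎

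## 5. A LIMIT ON THE LENGTH OF A STEP

We prove the lower bounds for a wider class of methods. Fix a matrix $U$ of nonzero artificial columns $u_1,\dots,u_p$, and numbers $R\ge1$ and $0\le\eta\le\frac12$.

A passage from $\pi\in D$ to $\pi+\sigma\in D$ is a *$(U,R,\eta)$-step* if there are a vector $x\ge0$, supported on $J(\pi)$, and a vector $\varepsilon\in\mathbb R^p$ such that, with $w=(U\varepsilon)\cdot\sigma$,

$$Ax+U\varepsilon=b,\qquad\sum_i|\varepsilon_i|\,|u_i\cdot\sigma|\le Rw,\qquad b\cdot\sigma\ge(1-\eta)w.\tag{12}$$

This definition covers the following cases.

* **Arbitrary weights.** By (6), every iteration of Section 3 is an $(I,1,0)$-step, whatever the weights, the signs of the rows and the treatment of ties. Perturbation makes no difference, since a basis that is optimal for all small perturbations of $b$ is optimal for $b$. The least-squares method of [2] is also covered, with arbitrary row weights.
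* **Other artificial columns.** If (5) uses the columns $\pm u_i$, with arbitrary weights, its iterations are $(U,1,0)$-steps. This includes any preliminary invertible transformation of the rows.
* **Other norms.** Suppose the restricted primal minimizes a fixed norm of $r=b-A_Jx$. The optimal multipliers have dual norm one, and $r\cdot\sigma=b\cdot\sigma=\|r\|$. Auerbach's lemma [18] gives a basis $U$ of unit vectors in which every coordinate of every $r$ is at most $\|r\|$ in absolute value. The iterations are therefore $(U,m,0)$-steps.
* **Inexact multipliers.** For any $0<\eta\le\frac12$, the move from $\pi$ to $\pi+\sigma$ proposed by Rule B is an $(I,2,\eta)$-step. Indeed, with $x$ and $r$ from (3),
$$(1-\eta)\lambda\|\sigma\|_1\le b\cdot\sigma\le w\le\sum_i|r_i\sigma_i|\le\lambda\|\sigma\|_1 .$$
The count (11) did not use the special value of $\eta$, so it applies to these moves too.

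Write $q(s)=s(1-s)$. The next lemma concerns a dual polytope that is long and thin, and whose upper outline is nearly a parabola.

**Lemma 2.** *Let $0\in D$ and $0<h\le\frac12$. Suppose there are a vector $g$ and a linear function $t$, with $t(D)\subseteq[0,1]$, such that*

*(i) $\pi-t(\pi)g\in[0,1]^m$ for all $\pi\in D$;*

*(ii) $0\le b\cdot\pi\le q(t(\pi))+h^2/4$ for all $\pi\in D$;*

*(iii) for each $s\in[0,1]$, some $\pi_s\in D$ has $t(\pi_s)=s$ and $b\cdot\pi_s=q(s)$;*

*(iv) $|u_i\cdot g|\ge5Rh^{-3}\|u_i\|_1$ for all $i$.*

*Then a $(U,R,\eta)$-step changes $t$ by at most $2h+6\eta$. At least $1/(8h+24\eta)$ such steps are needed to pass from $0$ to an optimal point.*

*Proof.* Consider a step from $\pi$ to $\pi'=\pi+\sigma$. Put $s=t(\pi)$, $s'=t(\pi')$, $\ell=|s'-s|$ and $r=U\varepsilon$. We may assume $\ell>h$.

By (i) and (iv),

$$|u_i\cdot\sigma|\ge(5Rh^{-2}-1)\|u_i\|_1\ge4Rh^{-2}\|u_i\|_1.$$

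By (12) and (ii), $w\le2\,b\cdot\sigma\le2$. The middle condition of (12) now gives

$$\|r\|_1\le\sum_i|\varepsilon_i|\,\|u_i\|_1\le h^2/2.$$

By (i), it follows that for any two points $\alpha,\beta\in D$,

$$t(\alpha)=t(\beta)\quad\Longrightarrow\quad|r\cdot(\alpha-\beta)|\le h^2/2.\tag{13}$$

Since $x\ge0$ is supported on $J(\pi)$, the point $\pi$ maximizes the linear function $b-r=Ax$ over $D$. The point $\pi'$ falls short of this maximum by

$$w-b\cdot\sigma\le\eta w\le2\eta\,b\cdot\sigma.\tag{14}$$

Comparing $\pi$ with $\pi_s$ and using (13), we get $b\cdot\pi\ge q(s)-h^2/2$. Since $|q'|\le1$ on $[0,1]$, condition (ii) gives

$$b\cdot\sigma\le\ell+\tfrac34h^2\le\tfrac32\ell.$$

Now put $\bar s=(s+s')/2$, and compare $\pi_{\bar s}$ with the midpoint of $\pi$ and $\pi'$. By (13), (14) and (ii),

$$q(\bar s)\le\frac{q(s)+q(s')}2+\frac{h^2}4+\frac{h^2}2+\eta\,b\cdot\sigma.$$

But $q(\bar s)-\frac12(q(s)+q(s'))=\ell^2/4$. Hence $\ell^2\le3h^2+6\eta\ell$, and so $\ell\le2h+6\eta$.

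Finally, an optimal point has $b\cdot\pi\ge\frac14$ by (iii). By (ii) it has $|t-\frac12|\le h/2$, and therefore $t\ge\frac14$. ∎

## 6. EXAMPLES

All the programs below have optimal solutions and costs $c\ge0$, and the algorithm starts at $\pi=0$, as in [5]. Adding the bounding row of [5] would change nothing. Its slack is positive in an optimal solution of each restricted primal, so its multiplier stays zero.

**Theorem 4.**

*(I) For each integer $K\ge1$, there is a program with two rows and $K\le\chi\le2K$ that needs at least $K$ iterations under every choice of weights.*

*(IIa) For $m\ge2$ and $n\ge7m$, there is an $m\times n$ program, with integer entries of $O(m\log n)$ bits, that needs at least $\frac18(n/m)^{\lfloor m/2\rfloor}$ iterations under every choice of weights.*

*(IIb) Let $m\ge2$, $p\ge1$ and $R\ge1$ be integers. Put $M=p(m-1)+1$, and let $n\ge7mM$. There is one integer $m\times n$ matrix $A$ with the following property. For every $U$ with $p$ nonzero columns, there are integer vectors $b$ and $c$ for which reaching the optimum takes at least*

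$$\tfrac18\big(\lfloor n/M\rfloor/m\big)^{\lfloor m/2\rfloor}$$

*$(U,R,0)$-steps. The entries have $O(m\log n+\log R)$ bits.*

*(IIc) For each $d\ge1$, there is a program with $3d+2$ rows, $8d+4$ columns and integer data of absolute value at most $9$ that needs at least $2^d/8$ iterations under every choice of weights. More generally, it needs at least $1/(8\cdot2^{-d}+24\eta)$ steps of type $(I,2,\eta)$.*

The proof consists of the following examples.

**Example I.** Take $b=(1,1)$, and for $j=0,\dots,K$ take $a_j=(1,j/K)$ and $c_j=j^2/(2K^2)$. Constraint $j$ of the dual reads

$$2\pi_1\le(\pi_2-j/K)^2-\pi_2^2.$$

So at most two constraints are tight at any point, and they are consecutive. At the start only constraint $0$ is tight. Since $b=a_K$, constraint $K$ is tight at every optimum.

An iteration that begins with a tight constraint keeps some constraint tight. If $x\ne0$, this follows from (6). If $x=0$, then $r=b$, so $\sigma\ge0$, and every tight $j$ has $a_j\cdot\sigma=0$ because $a_j\ge0$. The largest tight index therefore grows by at most one per iteration.

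The elementary vectors are the multiples of $(j/K,-1)$ and of $(1,0)$. These vectors have norm at most $2$, and their products with the columns of $[A\ I]$ are multiples of $1/K$. Hence $\chi\le2K$. The vector $(0,-1)$ and the column $a_1$ show that $\chi\ge K$.

**A polytope for Examples II.** Fix integers $N\ge2$ and $d\ge1$, and put $h=N^{-d}$. Let $\psi_i(s)=s$ for even $i$, and $\psi_i(s)=1-s$ for odd $i$. In both cases $q=\psi_i-\psi_i^2$.

Let $Q$ be the set of points $(t_1,f_1,\dots,t_d,f_d)$ with $0\le t_k\le1$ and $f_k\ge0$ that satisfy, for $i=0,\dots,N$,

$$N^2f_k\le N^2q(t_k)+(Nt_k-i)^2-\psi_i(t_{k+1})+f_{k+1}\qquad(k<d),\tag{15}$$

$$N^2f_d\le N^2q(t_d)+(Nt_d-i)^2.\tag{16}$$

These inequalities are linear, because $N^2q(s)+(Ns-i)^2=(N^2-2iN)s+i^2$. There are $d(N+4)$ inequalities in all, and $0$ satisfies them.

First, every point of $Q$ satisfies

$$f_k\le q(t_k)+\tfrac14N^{-2(d-k+1)}.\tag{17}$$

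For $k=d$, choose $i$ nearest to $Nt_d$ in (16). For $k<d$, write $Nt_k=i+\beta$ with $0\le i<N$ and $0\le\beta\le1$, and put $\psi=\psi_i(t_{k+1})$. Inequalities $i$ and $i+1$ of (15) give

$$N^2\big(f_k-q(t_k)\big)\le\min\{\beta^2-\psi^2,\ (1-\beta)^2-(1-\psi)^2\}+f_{k+1}-q(t_{k+1}).$$

The minimum is never positive, so (17) follows by downward induction. In particular, $Q\subseteq[0,1]^{2d}$.

Second, every $t_1\in[0,1]$ extends to a point of $Q$ with $f_k=q(t_k)$ for all $k$. With $Nt_k=i+\beta$ as above, choose $t_{k+1}$ so that $\psi_i(t_{k+1})=\beta$. Inequality $j$ of (15) then says that $|Nt_k-j|\ge\psi_j(t_{k+1})$. The right side is $\beta$ when $j-i$ is even and $1-\beta$ when $j-i$ is odd, so the inequality holds. Clearly (16) holds as well.

Thus the function $t=t_1$ and the objective $f_1$ satisfy (ii) and (iii) of Lemma 2. It remains to choose coordinates in which (i) and (iv) hold. We call an inequality of the dual problem a column of $A$, and its right side the cost of that column.

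**Example IIa.** Let $d=\lfloor m/2\rfloor$. If $m$ is odd, adjoin one more coordinate, confined to $[0,1]$. Take $N=\lfloor(n-2)/d\rfloor-4$. At most $n$ inequalities are then used, and

$$N\ge2n/m-7\ge n/m.$$

Write the coordinates as $(t,y_2,\dots,y_m)$, with $t=t_1$ and $y_2=f_1$. For an integer vector $v$ with $v_1=1$ and a positive integer $\Lambda$, make the invertible substitution

$$\pi=\Lambda t\,v+(0,y_2,\dots,y_m).\tag{18}$$

The inequalities, multiplied by $\Lambda$, become dual constraints with integer coefficients and nonnegative right sides. The objective becomes $b\cdot\pi=\pi_2-v_2\pi_1$. Condition (i) holds with $g=\Lambda v$. To reach exactly $n$ columns, repeat a column with a cost so large that it is never tight.

Now take $v=(1,\dots,1)$ and $\Lambda=5N^{3d}$. Then (iv) holds for $U=I$ and $R=1$, and Lemma 2 gives at least $N^d/8$ iterations.

**Example IIb.** Choose $N$ as in Example IIa, with $\lfloor n/M\rfloor$ in place of $n$. Put

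$$C=m(M+1)^{m-1},\qquad\Lambda=5RCN^{3d},\qquad v^{(k)}=(1,k,\dots,k^{m-1})\quad(k=1,\dots,M).$$

Apply (18) once with each $v^{(k)}$. Let $A$ consist of the $M$ resulting blocks of columns, padded with repeated columns.

For any $u\ne0$, at most $m-1$ values of $k$ satisfy $|u\cdot v^{(k)}|<\|u\|_1/C$. To see this, note that $u$ is the coefficient vector of the polynomial $k\mapsto u\cdot v^{(k)}$. A Lagrange basis polynomial on $m$ nodes from $\{1,\dots,M\}$ has coefficients whose absolute values sum to at most $(M+1)^{m-1}$. Interpolation at $m$ such values of $k$ would therefore give $\|u\|_1<\|u\|_1$.

Given $U$, its columns exclude at most $p(m-1)<M$ values of $k$. Some $k$ thus has $|u_i\cdot v^{(k)}|\ge\|u_i\|_1/C$ for all $i$, and this is condition (iv) for $g=\Lambda v^{(k)}$.

Take $b$, and the costs of block $k$, from that copy of $Q$. Give every other column a cost exceeding the maximum of $a_j\cdot\pi$ over that copy. Then $D$ is that copy, and Lemma 2 gives at least $N^d/8$ steps. The bound on the size of the entries follows from $M,N\le n$.

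**Example IIc.** Take $N=2$ and $L=d+2$. Adjoin coordinates $v_1,\dots,v_L$, subject to

$$v_1=8t_1,\qquad v_{l+1}=8v_l\quad(1\le l<L),$$

each equation being written as two inequalities. There are now $m=3d+2$ coordinates and $8d+4$ inequalities. Call the coordinates $y_1,\dots,y_m$, with $y_m=v_L$, and substitute

$$\pi_m=y_m,\qquad\pi_i=y_i+y_m\quad(i<m).$$

The coefficients of $\pi_1,\dots,\pi_{m-1}$ are the old ones, at most $8$ in absolute value. In (15) and (16) the old coefficients sum to $0$, $2$, $4$ or $8$, so the coefficient of $\pi_m$ there is at most $8$ in absolute value. It is $\pm1$ in the bounds on $t_k$ and $f_k$, and $\pm7$ or $\pm9$ in the new equations. The costs are $0$, $1$ or $4$, and the entries of $b$ are $0$ or $\pm1$.

On $D$ we have $y_m=8^Lt_1$. Each other $y_i$ either lies in $[0,1]$ or is a positive multiple of $t_1$. So (i) holds with a vector $g$ whose entries are all at least $8^L=64h^{-3}$. Thus (iv) holds for $U=I$ and $R=2$, and Lemma 2 gives both assertions of (IIc). This completes the proof of Theorem 4. ∎

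The examples show how far the upper bounds can be improved.

* By Theorem 2 and (IIa), the worst case of the original algorithm is $\Theta(n^{\lfloor m/2\rfloor})$ iterations for each fixed $m\ge2$, and no rule for the weights lowers this order.
* By (I), Theorem 3(B) is best possible for two rows, up to a factor $O(\log 3\chi)$.
* By (IIc), the factor $1/\eta$ in (11) cannot be replaced by a smaller power of $1/\eta$, even at the cost of further factors polynomial in $m$ and $\log\chi$. Take $\eta=2^{-d}$, and note that $\log\chi=O(m\log m)$ in that example by Hadamard's inequality.

Finally, (IIb) needs both a limit on the number of artificial columns and their independence of $b$. If $U$ contains $b$, or contains all the columns of $A$, then the passage straight to an optimal point is a single $(U,1,0)$-step with $x=0$.
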